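\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\tr{\mathop{\rm tr}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\sign{\mathop{\rm sign}}
\def\Dz{\int{\cal D}z\,}

\begin{document}

\title{Unsupervised learning of binary vectors:\\ a short proof for the Gaussian scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copelli and Van den Broeck used the replica method to solve the problem of
learning a binary direction from Gaussian patterns whose mean and variance are
modified along that direction. We give a short proof of their solution, for every
mean and every positive variance. It covers the free energy, the overlap of Gibbs
learning, the distribution of the components of the Bayesian vector, and the
optimal performance of continuous and binary estimators. The simplification comes
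from keeping the number of replicas small, real and positive. A single
susceptibility then controls both thermal and sample-to-sample fluctuations, and
no concentration inequality is needed. Self-averaging is obtained as a consequence.
\end{abstract}

\section{Introduction}

Many predictions of the statistical mechanics of learning have become theorems in
the last decade. The proofs are usually much longer than the replica calculations
they confirm, and much of the length goes into showing that overlaps do not
fluctuate. We show here, on a classical model with discrete degrees of freedom,
that this step can be reduced to one identity.

The model is the Gaussian scenario~\cite{RVB} with a binary prior~\cite{CV}. A
direction $\bm B$ is drawn uniformly from $\{-1,+1\}^N$. Given $\bm B$, the data
$D$ consist of $P=\alpha N+O(1)$ independent Gaussian patterns $\bm\xi^\mu$ with
\begin{equation}
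\mbox{mean}\quad B\bm B/\sqrt N,\qquad
\mbox{covariance}\quad I-A\,\bm B\bm B^{T}/N .
\end{equation}
The numbers $A<1$ and $B$ are known and are not both zero. Copelli and Van den
Broeck~\cite{CV} computed the free energy and the overlap of Gibbs learning. From
these they derived the performance of the Bayesian vector of Watkin and
Nadal~\cite{WN} and of its clipped version, the best binary vector. This solution
is the main result of~\cite{CV} and is our Theorem~\ref{main}. Their derivation
assumes replica symmetry and self-averaging. (They also record a replica
symmetric expression for mismatched potentials. They use it only at the Gibbs
point, and so do we.)

Rigorous results exist for several versions of the problem. For $A<0$ it is a
spiked Wishart model, whose free energy was obtained by Miolane~\cite{Mi}. For
$A>0$ a pattern is distributed as the input of a noisy linear measurement
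conditioned on its output. Linear and generalized linear measurements were solved
in~\cite{RP,BKMMZ,CX}. The simplest general methods known to us are adaptive
interpolation~\cite{BM}, the Hamilton--Jacobi approach~\cite{Mo,CX} and, for
Gaussian channels, the Franz--Parisi argument of~\cite{EK}; see also the recent
interpolation in~\cite{Int}. In~\cite{BKMMZ,CX,BM,Mo} one first proves that the
free energy concentrates. One then transfers this to its derivative in a field,
and from the derivative to the overlap. For models with a nonlinear output one
must also build and differentiate an interpolating channel.

The proof below has none of these steps. We add patterns one at a time and work
with $\E Z^n$ for a small real $n>0$. The variance of the overlap over the
disorder then appears as a positive term in the susceptibility,
eq.~\ref{susc}. Real moments were used for the Sherrington--Kirkpatrick model by
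Talagrand~\cite{Ta} and by Barra, Guerra and Mingione~\cite{BGM}, but we have not
seen them put to this use. Several other ingredients are borrowed. The adaptive
choice of the field and the averaging over its initial value come from Barbier
and Macris~\cite{BM}. The evolution of the posterior in the field is that of
stochastic localization~\cite{El}, and Lemma~\ref{cavity} is a form of the usual
Gaussian cavity field lemma~\cite{Tb}. Reeves and Pfister~\cite{RP} studied
increments in the number of observations and controlled correlations by their
second differences. Probing a posterior with side information is
standard~\cite{BKMMZ,BP}.

Section~\ref{general} states the theorem and derives the two basic inequalities.
The free energy and the learning curves are obtained in section~\ref{Gibbs}, and
the overlaps and optimal estimators in section~\ref{Bayes}.
Section~\ref{transform} comments on transformed spherical vectors, and
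section~\ref{conclusions} concludes. The proof of the theorem consists of
section~\ref{general}, sections~\ref{free} and~\ref{Bayes}, and the appendix.

\section{Unsupervised learning}
\label{general}

\subsection{The solution}

Let ${\cal D}z$ be the standard Gaussian measure and $H(x)=\int_x^\infty{\cal D}z$.
For $0\le q\le1$, let $L_q$ be the density with respect to ${\cal D}z$ of the
Gaussian with mean $B\sqrt q$ and variance $1-Aq$. With $L=L_1$, one has
$L_q(z)=\int{\cal D}z'\,L(\sqrt q\,z+\sqrt{1-q}\,z')$. The posterior of $\bm B$ is
the Gibbs measure $\langle\cdot\rangle$ with partition function
\begin{equation}
Z=2^{-N}\sum_{\bm J\in\{-1,+1\}^N}\ \prod_{\mu=1}^{P}L(\bm J\cdot\bm\xi^\mu/\sqrt N),
\end{equation}
and Gibbs learning draws $\bm J$ from it. The solution involves the functions
\begin{align}
\Psi(q)&=\Dz L_q\ln L_q=\tfrac12\left[(B^2-A)q-\ln(1-Aq)\right],\\
r(q)&=2\alpha\Psi'(q)=\alpha\left[B^2+\frac{A^2q}{1-Aq}\right],\\
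\psi(r)&=\Dz\ln\cosh(r+\sqrt r\,z)-\frac r2 .
\end{align}
The function $\Psi$ is convex and strictly increasing.

Put $y_r=\tanh(r+\sqrt r\,z)$ with $z$ standard Gaussian. This is distributed as
the product of a single spin and its posterior mean, when the spin is observed in
Gaussian noise at signal-to-noise ratio $r$. If $f$ is bounded, with even and odd
parts $f_e$ and $f_o$, conditioning on the observation gives
\begin{equation}
\label{onespin}
\E f(y_r)=\E\left[f_e(y_r)+y_rf_o(y_r)\right].
\end{equation}
Hence $T(r)\equiv\E y_r=\E y_r^2$, and integration by parts gives $2\psi'=T$. Set
\begin{equation}
\label{phi}
\varphi(q)=\psi(r(q))+\alpha\left[\Psi(q)-q\Psi'(q)\right],\qquad
\Phi(\alpha)=\max_{0\le q\le1}\varphi(q).
\end{equation}
Since $\varphi'=\alpha\Psi''(q)[T(r(q))-q]$ and $0\le T<1$, every maximizer for
$A\ne0$ solves the saddle point equation
\begin{equation}
\label{sp}
R=T(r(R)).
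\end{equation}
For $A=0$, both $\varphi$ and $r$ are constant and eq.~\ref{sp} has one solution.
We call $\alpha$ {\em regular} if exactly one solution maximizes $\varphi$. We
denote it by $R_G$ and put $\hat R_G=r(R_G)$. The other values of $\alpha$ are the
points where phases coexist. In the notation of~\cite{CV},
$T(r)=F_B^2(\sqrt r)$ and $r(q)={\cal F}^2(\sqrt q)$, and the free energy is
$-\Phi$ up to the normalization of $L$.

For $B=0$ the posterior is invariant under $\bm J\to-\bm J$, so the center of mass
has to be taken over one half of the ensemble. In that case let $\bm v_1$ be a top
eigenvector of $\langle\bm J\bm J^T\rangle$ and let
$\sigma(\bm J)=\sign(\bm v_1\cdot\bm J)$, with $\sigma(\bm J)=J_1$ in case of a
tie. For $B\neq0$ let $\sigma\equiv1$. In both cases define
\begin{equation}
\bm m_+=\langle\sigma(\bm J)\bm J\rangle,\qquad
\bm J_B=\sqrt N\,\bm m_+/|\bm m_+|,\qquad
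[\bm J_{bb}]_i=\sign\,[\bm m_+]_i ,
\end{equation}
with arbitrary choices where $\bm m_+$ or a component vanishes. These vectors
depend on $D$ only. We write $\sigma=\sigma(\bm B)$ and
$\bm m=\sigma\bm m_+=\E[\bm B\,|\,D,\sigma]$.

\begin{theorem}
\label{main}
For every $\alpha>0$, $N^{-1}\ln Z\to\Phi$ in $L^1$, and the entropy of the
posterior per component tends in $L^1$ to $s_G=\ln2-\alpha\Psi(1)+\Phi$. All but
countably many $\alpha$ are regular. For regular $\alpha$ the following limits
hold in probability, overlaps being taken in absolute value if $B=0$.
\begin{enumerate}
\item[(i)] For independent Gibbs samples $\bm J,\bm J'$, both
$\bm B\cdot\bm J/N$ and $\bm J\cdot\bm J'/N$ tend to $R_G$.
\item[(ii)] The empirical distribution of the $B_im_i$ tends weakly to the law of
$\tanh(\hat R_G+\hat R_G^{1/2}z)$.
\item[(iii)] $\bm B\cdot\bm J_B/N\to R_B=\sqrt{R_G}$ and
$\bm B\cdot\bm J_{bb}/N\to R_{bb}=1-2H(\hat R_G^{1/2})$.
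\item[(iv)] Any estimator $\hat{\bm J}$ computed from $D$, possibly randomized,
with $|\hat{\bm J}|^2=N$ satisfies $|\bm B\cdot\hat{\bm J}|/N\le R_B+o(1)$. If it
is binary, the bound improves to $R_{bb}+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{A real number of replicas}

We give the learner two more sources of information. The first is a {\em field}
$\bm w(h)$, equal to $h\bm B$ plus a standard Brownian motion at time $h$. The
second is a set of $k=\lfloor\epsilon N\rfloor$ {\em probes}, with
$0\le\epsilon\le1/2$. Distinct sites $i_1,\dots,i_k$ are drawn uniformly and
revealed, together with signs $Y_j$ which, given $\bm B$ and the sites, are
independent with means $\theta B_{i_j}$. Here $0<\theta<1$. The probes are needed
only in section~\ref{components}, and one may take $\epsilon=0$ until then. With
$p$ patterns the partition function is
\begin{equation}
Z_p(h)=2^{-N}\sum_{\bm J}e^{\bm J\cdot\bm w(h)-Nh/2}
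\prod_{\mu\le p}L(\bm J\cdot\bm\xi^\mu/\sqrt N)\prod_{j\le k}(1+\theta Y_jJ_{i_j}).
\end{equation}
It is the density of the observations with respect to a null law $\E_\emptyset$,
under which the patterns are standard Gaussian, $\bm w$ has no drift and the $Y_j$
are fair. Let $\bm a$ and $C$ be the mean and covariance of the corresponding
Gibbs measure, and let $Q=|\bm a|^2/N$.

Fix $s>1$ with $\Dz L^s<\infty$. For $0<n<s-1$ define
\begin{equation}
F_p(h)=\frac1n\ln\E Z_p^n=\frac1n\ln\E_\emptyset Z_p^{1+n},\qquad
\E_n[\,\cdot\,]=\frac{\E_\emptyset[Z_p^{1+n}\,\cdot\,]}{\E_\emptyset Z_p^{1+n}},
\qquad q_p(h)=\E_nQ .
\end{equation}
For $n=0$ we keep the last two definitions and put
$F_p=\E\ln Z_p=\E_\emptyset Z_p\ln Z_p$.

\paragraph*{Increasing the field.}
Under the null law, It\^o's formula gives $dZ_p=Z_p\,\bm a\cdot d\bm w$ and
$d\bm a=C(d\bm w-\bm a\,dh)$. The drifts of $Z_p\ln Z_p$, $Z_p^{1+n}$ and
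$Z_p^{1+n}|\bm a|^2$ are therefore
\[
\tfrac12Z_p|\bm a|^2,\qquad \tfrac{n(1+n)}2Z_p^{1+n}|\bm a|^2,\qquad
Z_p^{1+n}\left[\tfrac{n(1+n)}2|\bm a|^4+\tr C^2+2n\,\bm a^TC\bm a\right].
\]
Since $\bm a$ and $C$ are bounded, the stochastic integrals have mean zero. Taking
expectations,
\begin{equation}
\label{susc}
F_p'=\frac{1+n}2Nq_p,\qquad
\frac{q_p'}N=\frac{\E_n[\tr C^2+2n\,\bm a^TC\bm a]}{N^2}+\frac{n(1+n)}2\Var_nQ .
\end{equation}
All the terms on the right are nonnegative. Thus $F_p$ is increasing and convex,
and $q_p$ is increasing with values in $[0,1]$. The last term, absent at $n=0$,
is what replaces the concentration estimates.

\paragraph*{Adding a pattern.}
We have $Z_{p+1}=Z_pW$ with $W=\langle L(\bm J\cdot\bm\xi/\sqrt N)\rangle$. Under
the null law $\bm\xi$ is an independent standard Gaussian vector, and
$\E_{\bm\xi}W=1$. Let $g_n(x)=(x^{1+n}-x)/n$ and $g_0(x)=x\ln x$. From
$\ln x\le x-1$ we get
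\begin{equation}
\label{add}
F_{p+1}-F_p\le\E_n\E_{\bm\xi}\,g_n(W),\qquad\mbox{with equality for }n=0 .
\end{equation}
When $C$ is small, $W$ is close in law to $L_Q(z)$. The precise statement is
proved in the appendix.

\begin{lemma}
\label{cavity}
For $0\le n<s-1$ the function $\Psi_n(q)=\Dz g_n(L_q(z))$ is continuous. For each
$\eta>0$ there is a constant $K$ such that, for every $N$ and every probability
measure on $\{-1,+1\}^N$,
\[
\left|\E_{\bm\xi}\,g_n(W)-\Psi_n(Q)\right|\le\eta+K\tr C^2/N^2 .
\]
\end{lemma}

As $n\downarrow0$, $\Psi_n$ decreases to $\Psi$, uniformly by Dini's theorem. Also
$0\le\E_n\Psi(Q)-\Psi(q_p)\le\frac12(\max\Psi'')\Var_nQ$. We insert these facts in
eq.~\ref{add} and bound the errors by eq.~\ref{susc}. For every $\eta>0$ this gives
\begin{align}
\label{up}
F_{p+1}-F_p&\le\Psi(q_p)+\eta+Kq_p'/N&&\mbox{for all small enough }n>0,\\
\label{low}
F_{p+1}-F_p&\ge\Psi(q_p)-\eta-Kq_p'/N&&\mbox{for }n=0,
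\end{align}
where $K$ depends on $n$ and $\eta$ but not on $N$, $p$ or $h$.

\paragraph*{No patterns.}
For $p=0$ the sites decouple. A site contributes $\psi(h)$ to $F_0$ at $n=0$, and
a probe adds
\begin{equation}
\label{chi}
G(h)=\E\chi(\theta y_h),\qquad
\chi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)} .
\end{equation}
The contributions for $n>0$ decrease to these as $n\downarrow0$. By Dini's theorem,
$F_0/N$ tends to $\psi_\epsilon=\psi+\epsilon G$ uniformly on bounded intervals as
$N\to\infty$ and $n\to0$. By eq.~\ref{susc}, $0\le\psi_\epsilon'\le1/2$. Define
$\varphi_\epsilon$ and $\Phi_\epsilon$ by eq.~\ref{phi} with $\psi_\epsilon$ in
place of $\psi$.

\section{Gibbs learning}
\label{Gibbs}

\subsection{The free energy}
\label{free}

We prove that
\begin{equation}
\label{limit}
N^{-1}\ln Z_P(0)\to\Phi_\epsilon\quad\mbox{in }L^1 .
\end{equation}
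The patterns are removed one by one, and each removal is compensated by an
increase of the field. Fix $\eta>0$, draw $h_P$ uniformly from $[0,\eta]$, and set
\begin{equation}
h_p=h_{p+1}+2\Psi'(x_p)/N,\qquad p=P-1,\dots,0 .
\end{equation}
Here $x_p\in[0,1]$ will be a nondecreasing $C^1$ function of $h_{p+1}$. Then
$dh_p/dh_P\ge1$, so each $h_p$ has a density bounded by $1/\eta$. Since
$\int_0^\infty q_p'\,dh\le1$, the average of $q_p'(h_{p+1})$ is at most $1/\eta$.
{\em Summed over $p$, the terms $Kq_p'/N$ therefore contribute only $O(1)$ on
average.}

\paragraph*{Upper bound.}
Take $n>0$ small and $x_p=q_p(h_{p+1})$. By convexity,
$F_p(h_p)-F_p(h_{p+1})\ge x_p\Psi'(x_p)$, and eq.~\ref{up} becomes
\[
F_{p+1}(h_{p+1})\le F_p(h_p)+\Psi(x_p)-x_p\Psi'(x_p)+\eta+Kq_p'(h_{p+1})/N .
\]
Choose $x\in[0,1]$ such that $\Psi'(x)$ is the mean of the $\Psi'(x_p)$. Then
$h_0=h_P+r(x)+o(1)$, so that
$F_0(h_0)/N\le\psi_\epsilon(r(x))+\eta+o(1)$ if $n$ is small enough. Averaging the
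tangent inequalities $\Psi(x_p)+(x-x_p)\Psi'(x_p)\le\Psi(x)$ shows that the mean of
$\Psi(x_p)-x_p\Psi'(x_p)$ is at most $\Psi(x)-x\Psi'(x)$. Now sum over $p$, use
$F_P(0)\le F_P(h_P)$ and $\varphi_\epsilon(x)\le\Phi_\epsilon$, and average over
$h_P$. The result is
\begin{equation}
\label{upper}
\limsup_{N\to\infty}\frac1{nN}\ln\E Z_P(0)^n\le\Phi_\epsilon+(1+\alpha)\eta .
\end{equation}

\paragraph*{Lower bound.}
Take $n=0$ and let every $x_p$ equal a maximizer $x$ of $\varphi_\epsilon$. By
convexity, $F_p(h_p)-F_p(h_{p+1})\le\Psi'(x)q_p(h_p)$. Bounding $\Psi$ below by its
tangent at $x$ in eq.~\ref{low}, we find
\begin{align*}
F_{p+1}(h_{p+1})\ge{}&F_p(h_p)+\Psi(x)-x\Psi'(x)-\eta-Kq_p'(h_{p+1})/N\\
&-\Psi'(x)\left[q_p(h_p)-q_p(h_{p+1})\right].
\end{align*}
The last bracket is the increase of $q_p$ over a fixed step $2\Psi'(x)/N$, so its
average is at most $2\Psi'(x)/(N\eta)$. Sum over $p$, and use
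$F_P(0)\ge F_P(h_P)-N\eta/2$ and $h_0\ge r(x)-o(1)$. Since $\eta$ is arbitrary,
\begin{equation}
\label{lower}
\liminf_{N\to\infty}N^{-1}\E\ln Z_P(0)\ge\Phi_\epsilon .
\end{equation}

\paragraph*{Self-averaging.}
Let $t=\Phi_\epsilon+(2+\alpha)\eta$. By $u_+\le e^u$ and eq.~\ref{upper},
\[
\E\left(N^{-1}\ln Z_P(0)-t\right)_+\le(nN)^{-1}e^{-nNt}\,\E Z_P(0)^n\to0 .
\]
Together with eq.~\ref{lower}, this proves eq.~\ref{limit}.

Now let $\epsilon=h=0$. The posterior entropy is $N\ln2+\ln Z$ minus the
conditional expectation, given $D$, of $\sum_\mu\ln L(\bm B\cdot\bm\xi^\mu/\sqrt N)$.
This sum has i.i.d.\ terms of mean $\Psi(1)$, so the law of large numbers gives
$s_G$. Similarly, the mutual information between $\bm B$ and $p$ patterns is
\begin{equation}
\label{Ip}
I_p=p\Psi(1)-\E\ln Z_p .
\end{equation}
The patterns are i.i.d.\ given $\bm B$ and conditioning reduces entropy, so each
new pattern brings no more information than the one before. Hence $I_p$ is concave
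in $p$, and $\Phi$ is convex in $\alpha$.

We shall use the envelope theorem~\cite{Da}: if $f(q,t)$ and $\partial_tf$ are
continuous and $q$ ranges over a compact set, the right and left derivatives of
$\max_qf$ are the largest and smallest values of $\partial_tf$ at the maximizers.
At a maximizer of $\varphi$ one has $\partial_\alpha\varphi=\Psi(R)$, where
$R=T(r(q))$ is a maximizing solution of eq.~\ref{sp}. So $\Phi$ is differentiable
exactly at the regular $\alpha$. By convexity, only countably many $\alpha$ are not
regular.

\subsection{Asymptotics}

The rest of this section reads off the learning curves from eq.~\ref{phi}. A shift
of the Gaussian variable gives
\begin{equation}
\label{T}
1-T(r)=e^{-r/2}\Dz\frac1{\cosh(\sqrt r\,z)} .
\end{equation}
Thus $T$ is strictly increasing, and $T(r)\le1-e^{-r}\le r$ by Jensen's
inequality. Near zero, $T(r)=r-r^2+O(r^3)$.

From $\psi(r)\ge r/2-\ln2$ and $\psi(r)\le r\psi'(r)$ we get
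\begin{equation}
\label{sandwich}
\alpha\Psi(1)-\ln2\le\varphi(1)\le\Phi=\varphi(R_G)\le\alpha\Psi(R_G).
\end{equation}
Hence $R_G\to1$ as $\alpha\to\infty$. By eq.~\ref{T},
$1-R_G\simeq(\pi/2\hat R_G)^{1/2}e^{-\hat R_G/2}$. This is exponentially small, so
$\hat R_G=\kappa\alpha+o(1)$ with $\kappa=B^2+A^2/(1-A)$. Therefore
\begin{equation}
1-R_G\simeq\sqrt{\frac{\pi}{2\kappa\alpha}}\;e^{-\kappa\alpha/2},\qquad
1-R_{bb}\simeq\frac2\pi(1-R_G).
\end{equation}

\subsection{The biased case}

If $B\ne0$ then $r(0)>0$, and $R_G>0$ for all $\alpha>0$. Since
$R_G\le\hat R_G=O(\alpha)$, we have $R_G\simeq\alpha B^2$ for small $\alpha$. For
$A=0$ the whole curve is $R_G=T(\alpha B^2)$.

\subsection{The unbiased case}

For $B=0$ put $\alpha_G=A^{-2}$. A nonzero solution of eq.~\ref{sp} satisfies
$q<-\ln(1-q)\le r(q)$.

If $A\le1/2$ and $\alpha\le\alpha_G$, then $r(q)\le q/(1-q/2)<-\ln(1-q)$ on $(0,1)$,
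so $R_G=0$. For $\alpha>\alpha_G$, $\varphi$ increases near zero, so $R_G>0$. As
$\alpha\downarrow\alpha_G$, the limit points of $R_G$ solve eq.~\ref{sp} at
$\alpha_G$ and thus vanish. Expanding that equation gives the second order
transition $R_G\simeq A^2(\alpha-\alpha_G)/(1-A)$.

If $A\ge0.85$, then $\Psi(1)/A^2=\sum_{j\ge2}A^{j-2}/(2j)>0.72>\ln2$. By
eq.~\ref{sandwich}, $\Phi>0=\varphi(0)$ at some $\alpha<\alpha_G$. Nonzero
solutions satisfy $q\ge(1-\alpha A^2)/A$, so there are none for small $\alpha$, and
$R_G$ leaves zero by a jump before $\alpha_G$. The phase boundaries between these
two ranges of $A$ were located in~\cite{CV} by evaluating $\varphi$ numerically. We
do not recompute them.

\section{Optimal learning: the Bayesian perspective}
\label{Bayes}

From now on $\alpha$ is regular and there is no field.

\subsection{The center of mass}

A {\em hint} is a random variable $Y$ generated from $\bm B$, $D$ and independent
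randomness. Its {\em cost} is the mutual information $I(\bm B;Y|D)$. Everything in
this section follows from the fact that a cheap hint cannot move the center of
mass.

\begin{lemma}
\label{hint}
There is a function $\omega(\epsilon)$, tending to $0$ with $\epsilon$, such that
for any hints of cost at most $\epsilon N+o(N)$ the vector
$\bar{\bm m}=\E[\bm B\,|\,D,\sigma,Y]$ satisfies
$\limsup_NN^{-1}\E|\bar{\bm m}-\bm m|^2\le\omega(\epsilon)$.
\end{lemma}

\noindent{\em Proof.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\bm v_1,\bm v_2,\dots$ be the eigenvalues
and unit eigenvectors of $M=\E[\bm B\bm B^T|D]/N$. We add $\sigma$,
$\lfloor\bm v_1\cdot\bm B\rfloor$ and $\lfloor\bm v_2\cdot\bm B\rfloor$ to the
hint. This costs $O(\ln N)$ and can only increase $\E|\bar{\bm m}-\bm m|^2$.

First, the hint says little about a fresh pattern $\bm\xi$. Let $D'$ be a block of
$l=\lfloor\sqrt\epsilon N\rfloor$ fresh patterns, with $\sqrt\epsilon<\alpha$.
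Successive patterns bring decreasing information, with or without the hint, so
\begin{align*}
l\,I(\bm B;\bm\xi|D)&\le I_P-I_{P-l},\\
l\,I(\bm B;\bm\xi|D,Y)&\ge I(\bm B;D'|D,Y)\ge I_{P+l}-I_P-I(\bm B;Y|D).
\end{align*}
The difference of the left-hand sides is $l\,I(\bm\xi;Y|D)$. By eqs.~\ref{limit}
and~\ref{Ip},
\begin{equation}
\label{small}
\limsup_{N\to\infty}I(\bm\xi;Y|D)\le
\frac{\Phi(\alpha+\sqrt\epsilon)+\Phi(\alpha-\sqrt\epsilon)-2\Phi(\alpha)}{\sqrt\epsilon}
+\sqrt\epsilon .
\end{equation}
This tends to zero with $\epsilon$, because $\Phi$ is differentiable at $\alpha$.

Let $\nu$ and $\bar\nu$ be the laws of $\bm\xi$ given $D$ and given $(D,Y)$. The
relative entropy $d$ of $\bar\nu$ with respect to $\nu$ has mean $I(\bm\xi;Y|D)$.
For any function $f$, the Cauchy--Schwarz inequality and
$\int(\sqrt{\bar\nu}-\sqrt\nu)^2\le d$ give
\begin{equation}
\label{hell}
(\bar\nu f-\nu f)^2\le2\,(\bar\nu f^2+\nu f^2)\,d .
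\end{equation}
If $B\ne0$, take $f=\bm u\cdot\bm\xi$ and maximize over unit vectors $\bm u$. The
second moments are bounded, so $B^2|\bar{\bm m}-\bm m|^2/N=O(d)$, which proves the
lemma.

If $B=0$, take $f=\bm\xi^TS\bm\xi-\tr S$ with $S$ symmetric and $\tr S^2=1$. Given
$\bm B$, it has mean $-A\bm B^TS\bm B/N$ and variance at most $2(1+|A|)^2$. So
$\bar M=\E[\bm B\bm B^T|D,Y]/N$ lies at a Frobenius distance $\delta=O(\sqrt d)$
from $M$. We now drop errors $O(N^{-1/2})$. The hint determines
$x_j=\bm v_j\cdot\bm B/\sqrt N$ for $j=1,2$. In the plane of $\bm v_1,\bm v_2$,
therefore, $\bar M$ is the singular matrix $(x_ix_j)$, while $M$ is
${\rm diag}(\lambda_1,\lambda_2)$. It follows that $\lambda_2\le\delta$ and
$(x_1-\sigma\sqrt{\lambda_1})^2\le|x_1^2-\lambda_1|\le\delta$. For a unit vector
$\bm u\perp\bm v_1$ we have
$(\bm u\cdot\bar{\bm m})^2/N\le\bm u^T\bar M\bm u\le\lambda_2+\delta$. Altogether,
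\[
\left|\bar{\bm m}/\sqrt N-\sigma\sqrt{\lambda_1}\,\bm v_1\right|^2\le3\delta+O(N^{-1/2}).
\]
The subtracted vector is a function of $(D,\sigma)$, and $\bm m$ is the best mean
square approximation of $\bar{\bm m}$ by such a function. Hence
$\E|\bar{\bm m}-\bm m|^2/N\le3\E\delta+o(1)$. \hfill$\Box$

\medskip
Let $\Sigma$ be the covariance of $\bm B$ given $(D,\sigma)$, with top unit
eigenvector $\bm u$. The hint $\lfloor\bm u\cdot\bm B\rfloor$ costs $O(\ln N)$ and
leaves $\bm u\cdot\bm B$ a variance of at most $1$. So
$\E\|\Sigma\|\le1+\E|\bar{\bm m}-\bm m|^2=o(N)$. Consequently, if a vector $\bm t$
with $|\bm t|^2=O(N)$ is independent of $\bm B$ given $(D,\sigma)$, then
\begin{equation}
\label{replace}
\bm t\cdot\bm B/N=\bm t\cdot\bm m/N+o(1)\quad\mbox{in }L^2 .
\end{equation}

\subsection{Distribution of the components}
\label{components}

We now use the probes, which form a hint of cost at most $\epsilon N$. Let $\bm m^j$
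be the mean of $\bm B$ given $D$, $\sigma$ and the first $j-1$ probes. The ratio of
the partition functions with and without probes is
$2^k\Pr(Y_1,\dots,Y_k|D,\mbox{sites})$. If we condition also on $\sigma$, it becomes
$\prod_j(1+\theta Y_jm^j_{i_j})$. This conditioning adds
$\ln\Pr(\sigma|D,\mbox{probes})-\ln\Pr(\sigma|D)$ to the logarithm, a term of $L^1$
norm at most $2\ln2$. So eq.~\ref{limit} gives
\begin{equation}
\label{probe}
\frac1k\sum_{j\le k}\ln(1+\theta Y_jm^j_{i_j})\to\frac{\Phi_\epsilon-\Phi}\epsilon
\quad\mbox{in }L^1 .
\end{equation}
We make three replacements on the left.
\begin{itemize}
\item Given $D$, $\sigma$, the sites and the earlier signs, the $j$th term has mean
$\chi(\theta m^j_{i_j})$. The terms are bounded, so replacing them by these means
costs $O(k^{-1/2})$.
\item The site $i_j$ is uniform among those not yet probed. By Lemma~\ref{hint},
$\E(m^j_{i_j}-m_{i_j})^2\le\E|\bm m^j-\bm m|^2/(N-k)\le2\omega(\epsilon)+o(1)$.
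Replacing $\bm m^j$ by $\bm m$ thus costs $O(\sqrt{\omega(\epsilon)})+o(1)$.
\item The sites are independent of $\bm m$, so the average over them equals the
average over all sites up to $O(k^{-1/2})$.
\end{itemize}
As $\epsilon\to0$, the right side of eq.~\ref{probe} tends to $G(\hat R_G)$ by the
envelope theorem. Writing $y=y_{\hat R_G}$, we conclude that
\begin{equation}
\frac1N\sum_i\chi(\theta m_i)\to\E\chi(\theta y)\quad\mbox{in }L^1,
\qquad0<\theta<1 .
\end{equation}
Insert the series in eq.~\ref{chi}. If the even moments of order below $2l$
converge, subtract their terms, divide by $\theta^{2l}$ and let $\theta\to0$. This
shows by induction that $N^{-1}\sum_im_i^{2l}\to\E y^{2l}$ for all $l$. Since
$|m_i|\le1$, the empirical law of the $|m_i|$ tends to the law of $|y|$.

For continuous $f$ we have $f(B_im_i)=f_e(m_i)+B_if_o(m_i)$. By eq.~\ref{replace},
\[
\frac1N\sum_if(B_im_i)=\frac1N\sum_i\left[f_e(m_i)+m_if_o(m_i)\right]+o(1).
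\]
The bracket is even in $m_i$, so the limit is $\E[f_e(y)+yf_o(y)]$. This equals
$\E f(y)$ by eq.~\ref{onespin}, which proves~(ii). For $R_G>0$, the law of
$y/\sqrt{R_G}$ is the distribution $P_{CM}$ of~\cite{CV}.

\subsection{The best binary and its performance}

Eq.~\ref{onespin} with $f=\sign$ gives $\E|y|=\E\sign y=1-2H(\hat R_G^{1/2})$, and
$\E y^2=T(\hat R_G)=R_G$. Therefore
\begin{equation}
\label{norms}
|\bm m|^2/N\to R_G,\qquad N^{-1}\sum_i|m_i|\to R_{bb} .
\end{equation}
By eq.~\ref{replace}, the overlap of any estimator $\hat{\bm J}$ with $\bm B$ is
$\hat{\bm J}\cdot\bm m/N+o(1)$. On the sphere, $|\hat{\bm J}\cdot\bm m|/N$ is at
most $|\bm m|/\sqrt N$, with equality for $\bm J_B$. On the hypercube it is at most
$N^{-1}\sum_i|m_i|$, with equality for $\bm J_{bb}$. For $B\ne0$ these two overlaps
with $\bm m$ are nonnegative. This proves (iii) and~(iv). For $R_G>0$,
eq.~\ref{norms} also gives the relation
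$\bm J_B\cdot\bm J_{bb}/N\to R_{bb}/R_B$ of~\cite{CV}.

Finally, eq.~\ref{replace} gives $\bm B\cdot\bm m_+/N=\sigma R_G+o(1)$. A Gibbs
sample $\bm J$ has the same joint law with $D$ as $\bm B$, so
$\bm J\cdot\bm m_+/N=\sigma(\bm J)R_G+o(1)$. One more use of eq.~\ref{replace}
yields
\begin{equation}
\bm J\cdot\bm B/N=\sigma(\bm J)\sigma(\bm B)R_G+o(1).
\end{equation}
The pairs $(\bm J,\bm J')$ and $(\bm J,\bm B)$ have the same law. This proves~(i)
and completes the proof of Theorem~\ref{main}.

\section{Transforming the components}
\label{transform}

The bounds (iv) are compared in~\cite{CV} with what one gets by transforming the
components of the optimal spherical vector. We quote the performances of that
strategy from~\cite{CV,RVB,SBV}. They are not part of the theorem and are not
reproved here. The squared spherical overlap $\rho$ solves
$\rho=r(\rho)/(1+r(\rho))$. Clipping achieves $1-2H(\sqrt{r(\rho)})$, and the best
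transformation achieves $\sqrt{T(r(\rho))}$.

Either value attains its bound exactly when $r(\rho)=\hat R_G$. For $A=0$ this
always holds, since $r$ is constant. For $A\ne0$ it forces $\rho=R_G$, and hence
$1-T(\hat R_G)=1/(1+\hat R_G)$. The left side is the least mean square error for a
single spin, and the right side is the least error of a linear estimator. They
differ for $\hat R_G>0$, because the posterior mean is not linear. So neither bound
is attained when $A\ne0$ and $R_G>0$.

\section{Conclusions}
\label{conclusions}

The replica solution of the binary Gaussian scenario is exact for all $A<1$ and
all $B$. The free energy follows from the susceptibility identity and the effect
of one pattern. A small positive number of replicas gives the upper bound, zero
replicas give the lower bound, and the two together give self-averaging. The
overlaps, the law of the components and the optimality of clipping then follow
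from the stability of the center of mass under cheap hints. One argument covers
prolate and oblate distributions, with or without bias, on both sides of first and
second order transitions.

\section*{Appendix}

We prove Lemma~\ref{cavity}. By Jensen's inequality, $\E_{\bm\xi}W^s$ and
$\Dz L_q^s$ are at most $\Dz L^s$. Since $1+n<s$, the variables $g_n(W)$ and
$g_n(L_q(z))$ are uniformly integrable. In particular $\Psi_n$ is continuous, and
the left side of the claimed inequality is bounded.

If no constant $K$ works, there is a sequence of measures along which
$\tr C^2/N^2\to0$ and $Q\to q$, while the left side exceeds $\eta$. It suffices to
show that $W$ tends in law to $L_q(z)$ along this sequence.

The overlap of two independent samples has mean $Q$ and variance
$(\tr C^2+2\bm a^TC\bm a)/N^2$. This tends to zero because
$\bm a^TC\bm a\le N(\tr C^2)^{1/2}$. Given $l$ independent samples, the variables
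$\bm J^j\cdot\bm\xi/\sqrt N$ are jointly Gaussian, with unit variances and with the
overlaps as covariances. They therefore tend jointly in law to
$\sqrt q\,z+\sqrt{1-q}\,z_j$, where $z,z_1,\dots,z_l$ are independent standard
Gaussians.

Replace $L$ by the bounded continuous function $\min(L,\Lambda)$, both in $W$ and
in the integral formula for $L_q$. Then
\[
\E_{\bm\xi}W^l=\Big\langle\E_{\bm\xi}\prod_{j\le l}
\min\big(L(\bm J^j\cdot\bm\xi/\sqrt N),\Lambda\big)\Big\rangle\to\Dz L_q(z)^l
\]
for every $l$, so the truncated variables converge in law. The truncation changes
each of $W$ and $L_q(z)$ by $\Dz(L-\Lambda)_+$ in $L^1$. This tends to zero as
$\Lambda\to\infty$, uniformly along the sequence. \hfill$\Box$

\end{document}
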